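\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}
\newcommand{\R}{\mathbb R}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\Prob}{\mathbb P}
\newcommand{\rem}[1]{\par\medskip\noindent\textsc{Remark #1.}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\eop}{\hfill$\Box$\par\medskip}

\title{Efficient estimation in a partially observed stratified regression
model with censored data:\\ a counterexample and an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the stratified proportional intensity model with strata missing in part of
the sample, Detais and Dupuy (2008) state that the nonparametric maximum
likelihood estimator is consistent, asymptotically normal and efficient. We
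show that this statement is false: in an example with two strata, even the
estimator of the regression parameter is inconsistent. We then prove the same
conclusions, together with consistent variance estimation, for a different
estimator, obtained by one scoring step from the complete-case fit. The proof
rests on the classical theory of Cox regression, Taylor's formula and the Riesz
representation theorem. It needs no extra smoothness of the baseline
intensities.
\end{abstract}

\section{Introduction}

We study estimation in the stratified proportional intensity model when the
stratum is recorded for only part of the sample.

In this extension of the model of Cox (1972), a subject with covariate
$X\in\R^p$ who belongs to the $k$-th of $K$ strata fails with intensity
\begin{equation}\label{model}
\lambda_k(t)\exp(\beta'X).
\end{equation}
When all strata are known, the partial likelihood estimator of $\beta$ and the
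Breslow estimators of $\Lambda_k=\int\lambda_k$ have a classical theory
(Andersen and Gill, 1982; Andersen et al., 1993). When some are missing, these
estimators can be computed from the complete cases, at a loss of information.

Dupuy and Leconte (2009) found that regression calibration is asymptotically
biased in this problem. Detais and Dupuy (2008), hereafter DD, added a logistic
model for the stratum and proposed a nonparametric maximum likelihood estimator
(NPMLE). Their Theorems 4.1--4.3, in the numbering of the arXiv version, assert
that it is consistent and asymptotically normal, and efficient for $\beta$.
Their argument follows Murphy (1994, 1995) and Parner (1998). In those papers,
and in the general theory of Zeng and Lin (2010), each failure contributes the
jump of one known baseline function to the likelihood. Here a failure with
unknown stratum contributes a weighted sum of $K$ jumps.

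Because of this difference, \emph{the main results of DD are false, and so have
no proof as stated}. The likelihood is maximized by giving each such failure
entirely to one stratum, and we show by an example that this biases the
estimator of $\beta$. We have not found this recorded for the present model,
but failures of the same kind are known. See Lo (1991) for missing failure
indicators, van der Laan (1996) for bivariate censoring and, closest to our
setting, Ma and Wang (2012) and Wang et al.\ (2012) for mixtures with
unobserved subpopulation labels.

What we prove instead is that all the conclusions announced by DD hold for an
explicit one-step estimator. We condition on the variables known at time zero,
rather than on the possibly missing stratum. This gives an ordinary counting
process martingale, whose compensator is a smooth function of the values
$\Lambda_k(t)$. One scoring step for these values on a slowly refined grid is
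efficient. The complete cases supply both the starting point and a lower bound
on the information. As a result, we need no Helly selection, Donsker classes,
Fredholm theory or infinite-dimensional $Z$-theorem.

Several ideas are borrowed. One-step estimation is due to Le Cam (see van der
Vaart, 1998). Martingale equations with estimated weights were used by Huffer
and McKeague (1991) and McKeague and Sasieni (1994), and an NPMLE was repaired
by discretization in van der Laan (1996) and van der Laan and McKeague (1998).
The closest construction is that of Dabrowska (2006), who obtains efficient
one-step estimators, through a Fredholm equation, in transformation models with
one baseline function. Lee et al.\ (2025) derive semiparametric efficiency from
growing parametric models, and Nan et al.\ (2004) compute information bounds
for Cox models with missing data. Our Lemma \ref{grid} adapts the proof of
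Strang's first lemma on finite elements (see Ciarlet, 1978).

Section \ref{data} gives the assumptions. Section \ref{est} contains the
counterexample and defines the new estimator, whose properties are stated in
Section \ref{asy}. Section \ref{disc} is a short discussion, and the Appendix
contains the proofs.

\section{Data structure and model assumptions}\label{data}

Let $T^0$ be the failure time, $C>0$ the censoring time,
$S\in\{1,\ldots,K\}$ the stratum, and $W$ a second covariate vector, which may
overlap with $X$. Given $(X,W)$ and $S=k$, the intensity of $T^0$ is
(\ref{model}), and
\[
\Prob(S=k\mid X,W)=\pi_{k,\gamma}(W)
=\frac{\exp(\gamma_k'W)}{\sum_l\exp(\gamma_l'W)},\qquad \gamma_K=0,
\]
with $\gamma=(\gamma_1,\ldots,\gamma_{K-1})\in\R^q$. Follow-up ends at
$\tau<\infty$. Put $T=T^0\wedge C\wedge\tau$,
$\Delta=1\{T^0\le C\wedge\tau\}$, $N(t)=\Delta1\{T\le t\}$ and
$Y(t)=1\{T\ge t\}$. Let $R=1$ if $S$ is recorded and $R=0$ otherwise. We observe
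$n$ independent copies of
\[
(T,\Delta,V),\qquad V=(X,W,R,RS).
\]
The parameter is $\theta=(\beta,\gamma,\Lambda_1,\ldots,\Lambda_K)$, with true
value $\theta_0$. We write $E$ for the true expectation, $\Pn$ for the sample
mean, and $x\lesssim y$ when $x\le cy$ for a constant $c$ depending only on the
true model. Our conditions are lettered as in DD.

\begin{description}
\item[(a)] Given $(X,W)$, $C$ is independent of $(T^0,S)$, and
$\Prob(T=\tau\mid S,X,W)\gtrsim1$.
\item[(b)] $\beta_0$ and $\gamma_0$ are interior points of compact sets
$\mathcal B$ and $\mathcal G$. Each $\Lambda_{k,0}$ vanishes at $0$ and is
strictly increasing and continuously differentiable on $[0,\tau]$.
\item[(c)] $X$ and $W$ are bounded, and each has a positive definite covariance
matrix.
\item[(d)] $\Prob(R=1,S=k,T=\tau)>0$ for every $k$.
\item[(e)] On $\{T<\tau\}$, $\Prob(\Delta=1,R=1,S=k\mid T,X,W)\gtrsim1$ for
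every $k$.
\item[(f)] Given $(X,W)$, $R$ is independent of $(S,T,\Delta)$. The law of
$(X,W)$, and the laws of $C$ and $R$ given $(X,W)$, do not involve $\theta$.
\end{description}

\rem{1} Two conditions are worded differently from DD. They impose (e) also on
$\{T=\tau\}$. That event has positive probability and $\Delta=0$ almost surely
on it, so no model satisfies the literal condition. In (f), they take $R$
independent of $S$ given $W$, and of $(T,\Delta)$ given $(X,S)$. We condition
on all the covariates in both statements, which ensures that the function they
maximize is the likelihood. Our counterexample satisfies both forms of (f).

\rem{2} By (e) and (f), $\Prob(R=1\mid X,W)\gtrsim1$. We shall use the two
bounds
\begin{equation}\label{pos}
\Prob(R=1,S=k,T=\tau\mid X,W)\gtrsim1,\qquad
\Prob(\Delta=1\mid T,V)\gtrsim1\ \mbox{ on }\{T<\tau\}.
\end{equation}
The first follows from (a), (c) and (f). In the second, the probability equals
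$\Prob(\Delta=1\mid T,X,W)$ when $R=0$, and
$\Prob(\Delta=1\mid T,X,W,R=1,S=k)$ when $R=1$ and $S=k$. Both are at least the
probability in (e). Finally, the law of the data is unchanged if we take $R$
independent of $(S,T^0,C)$ given $(X,W)$, and we do so.

\section{Maximum likelihood and one-step estimation}\label{est}

Let $a_k=1-R+R1\{S=k\}$ indicate that stratum $k$ is compatible with $V$. Up to
a factor free of $\theta$, the likelihood is
\begin{equation}\label{lik}
L_n(\theta)=\prod_{i=1}^n\sum_{k=1}^K a_{ik}\,\pi_{k,\gamma}(W_i)
\{\lambda_k(T_i)e^{\beta'X_i}\}^{\Delta_i}
\exp\{-e^{\beta'X_i}\Lambda_k(T_i)\}.
\end{equation}
DD take $\Lambda_k$ to be a step function, with jumps $x_{ik}\ge0$ at the $T_i$
for which $\Delta_ia_{ik}=1$, and replace $\lambda_k(T_i)$ by $x_{ik}$. An NPMLE
$\theta_n^*$ is a maximizer over $\mathcal B$, $\mathcal G$ and these jumps.

\begin{theorem}\label{counter}
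Let $K=2$, $\mathcal B=\mathcal G=[-2,2]$, $\beta_0=0$, $\gamma_0=\log3$,
$\Lambda_{1,0}(t)=\Lambda_{2,0}(t)=t$ and $C=1$. Let $X=W$ be Bernoulli$(1/2)$,
and let $R$ be Bernoulli$(1/2)$ and independent of the other variables.
Conditions (a)--(f) hold for every $\tau\in(0,1)$. If $\tau$ is small enough
and $t\in(0,\tau]$, then almost surely, for all large $n$, every NPMLE
satisfies
\[
\beta_n^*>\frac1{20}\qquad\mbox{and}\qquad
\frac{\Lambda_{1,n}^*(t)}{\Lambda_{2,n}^*(t)}<\frac45 .
\]
\end{theorem}

\rem{3} This contradicts Theorems 4.1 and 4.2 of DD, and the part of their
Theorem 4.3 on the baselines. The gap is in step (iii) of their consistency
proof, where a log-likelihood ratio is said to converge to minus a
Kullback--Leibler divergence. The usual argument needs the jumps of
$\Lambda^*_{k,n}$, divided by those of a reference step function, to converge
to a function of time. In the example, these ratios vanish at a positive
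fraction of the failures in every time interval.

\medskip
We now construct the replacement. Regard $\theta$ as the path
$\theta(t)=(\beta,\gamma,\Lambda_1(t),\ldots,\Lambda_K(t))$ in $\R^{p+q+K}$.
For $y=(\beta,\gamma,y_1,\ldots,y_K)$, define
\[
F(V,y)=-\log\sum_k a_k\pi_{k,\gamma}(W)\exp(-e^{\beta'X}y_k),\qquad
F_\theta(t)=F(V,\theta(t)),
\]
and $M_\theta(t)=N(t)-F_\theta(T\wedge t)+F_\theta(0)$. At $\theta_0$ we write
$F_0$ and $M$. Given $V$, the time $T^0$ is independent of $C$ and has survival
function $\exp\{F_0(0)-F_0(t)\}$. So $M$ is the usual counting process
martingale, and for $h=h(t,V)$ with $E\int Yh^2\,dF_0<\infty$,
\begin{equation}\label{mart}
E\Big[\int h\,dM\Bigm|V\Big]=0,\qquad
E\Big(\int h\,dM\Big)^2=E\int Yh^2\,dF_0=E[\Delta h(T)^2].
\end{equation}
Integrals without limits are over $[0,\tau]$.

Take a grid $0=t_0<\cdots<t_m=\tau$ depending on $n$, with cells
$(t_{j-1},t_j]$. Write $\delta_jf=f(t_j)-f(t_{j-1})$ and
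$Y_j=1\{T>t_{j-1}\}$. Let $[\theta]\in\R^d$, $d=p+q+Km$, list $\beta$, $\gamma$
and the $\Lambda_k(t_j)$, $j\ge1$. Let $\Pi_t$ be the matrix with
$\Pi_t[\theta]=\theta(\underline t)$, where $\underline t$ is the last grid
point in $[0,t]$. The increment $A_j(\theta)=\delta_jF_\theta$ is a smooth
function of $[\theta]$. Let $G_j(\theta)$ and $U(\gamma)$ be the gradients, with
respect to $[\theta]$, of $\log A_j(\theta)$ and $R\log\pi_{S,\gamma}(W)$. Put
\[
\Psi(\theta)=U(\gamma)+\sum_{j=1}^mG_j(\theta)\,\delta_jM_\theta,\qquad
\Omega(\theta)=U(\gamma)U(\gamma)'
+\sum_{j=1}^mY_jA_j(\theta)G_j(\theta)G_j(\theta)'.
\]
Let $\widetilde\theta_n$ consist of the partial likelihood, logistic maximum
likelihood and Breslow estimators computed from the subjects with $R=1$. Our
estimator is
\begin{equation}\label{onestep}
\widehat\theta_n(t)=\widetilde\theta_n(t)
+\Pi_t\,\widehat I_n^{-1}\,\Pn\Psi(\widetilde\theta_n),\qquad
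\widehat I_n=\Pn\Omega(\widetilde\theta_n).
\end{equation}
Its components $\widehat\beta_n$ and $\widehat\gamma_n$ do not depend on $t$.
As a safeguard, the correction $\widehat I_n^{-1}\Pn\Psi(\widetilde\theta_n)$
is replaced by $0$ if it is undefined or has a coordinate larger than
$n^{-1/4}$ in absolute value.

Call a sequence of grids \emph{admissible} if
\[
\max_j(t_j-t_{j-1})\to0\quad\mbox{and}\quad
\kappa_n:=1/\min_{j,k}\delta_j\Lambda_{k,0}=o(n^\epsilon)
\ \mbox{ for every }\epsilon>0 .
\]
If the $\lambda_{k,0}$ are positive, one can use $\lceil\log n\rceil$ cells of
equal length. The next choice works in all cases and requires no knowledge of
$\theta_0$.

\begin{lemma}\label{adm}
Let $\nu=\lceil\log n\rceil$. Under (a)--(f), the grids formed by the distinct
values among $0,T_1,\ldots,T_\nu,\tau$ are almost surely admissible.
\end{lemma}

From now on the grids are either deterministic and admissible, or those of
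Lemma \ref{adm}. In the second case the first $\nu$ subjects are used only to
form the grid.

\section{Asymptotic properties}\label{asy}

We begin with strong consistency.

\begin{theorem}\label{cons}
Under (a)--(f),
$\sup_{t\le\tau}|\widehat\theta_n(t)-\theta_0(t)|\to0$ almost surely.
\end{theorem}

To describe the limit law, let $H$ be the Hilbert space of paths
$g(t)=(g_\beta,g_\gamma,g_1(t),\ldots,g_K(t))$ such that
\[
g_k(t)=\int_0^t\dot g_k\,d\Lambda_{k,0},\qquad
\|g\|^2=|g_\beta|^2+|g_\gamma|^2+\sum_k\int\dot g_k^2\,d\Lambda_{k,0}<\infty .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{holder}
|g(t)|\lesssim\|g\|,\qquad |g(t)-g(s)|\lesssim|t-s|^{1/2}\|g\| .
\end{equation}
With $\nabla$ denoting the gradient in $y$, set
\[
f_g(t)=\nabla F(V,\theta_0(t))'g(t),\qquad h_g=\frac{df_g}{dF_0},\qquad
\ell_g=-f_g(0)+\int h_g\,dM .
\]
We shall see that $\ell_g$ is the score in the direction $g$, and that
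$I(g,\eta)=E[\ell_g\ell_\eta]$ is an inner product on $H$ equivalent to the
original one (Lemma \ref{info}). By the Riesz theorem, for each
$u\in\R^{p+q+K}$ and $t\in[0,\tau]$ there is a unique $g^{u,t}\in H$ with
\begin{equation}\label{riesz}
I(g^{u,t},\eta)=u'\eta(t)\qquad\mbox{for all }\eta\in H.
\end{equation}
It is linear in $u$. Define the random vector $\varphi_t$ by
$u'\varphi_t=\ell_{g^{u,t}}$, and let $\Sigma(t)=E[\varphi_t\varphi_t']$. Denote
the diagonal blocks of $\Sigma(t)$ by $\Sigma_\beta$, $\Sigma_\gamma$,
$v_1^2(t),\ldots,v_K^2(t)$. The first two do not depend on $t$.

\begin{theorem}\label{main}
Under (a)--(f), for every $t\in[0,\tau]$,
\[
\sqrt n\{\widehat\theta_n(t)-\theta_0(t)\}=\sqrt n\,\Pn\varphi_t+o_p(1),
\]
and $\varphi_t$ is the efficient influence function for $\theta(t)$. In
particular, $\sqrt n(\widehat\beta_n-\beta_0)$,
$\sqrt n(\widehat\gamma_n-\gamma_0)$ and
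$\sqrt n\{\widehat\Lambda_{k,n}(t)-\Lambda_{k,0}(t)\}$ converge in law to
$N(0,\Sigma_\beta)$, $N(0,\Sigma_\gamma)$ and $N(0,v_k^2(t))$, and all three
estimators are regular and semiparametrically efficient.
\end{theorem}

The matrix already inverted in (\ref{onestep}) estimates all these variances.

\begin{theorem}\label{var}
Under (a)--(f), $\Pi_t\widehat I_n^{-1}\Pi_t'\to\Sigma(t)$ in probability for
every $t\in[0,\tau]$.
\end{theorem}

\section{Discussion}\label{disc}

Theorems \ref{cons}--\ref{var} give, for the estimator (\ref{onestep}), the
properties that DD claim for the NPMLE. The limiting variance is identified
directly as the information bound, and we do not use their formula for the
information operator. By Theorem \ref{counter}, some change of estimator is
unavoidable.

Continuity of the intensities is enough because $\Psi(\theta_0)$ has mean zero
on every grid. The grid affects the weights $G_j$ but introduces no
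approximation bias, so it may be refined very slowly. With the grids suggested
above, the matrix to be inverted has order $O(\log n)$, compared with about $Kn$
for the variance estimators of DD.

Our results are asymptotic, and we have not studied the choice of grid in small
samples. The estimator $\widehat\Lambda_{k,n}$ need not be monotone. Missingness
that depends on $(T,\Delta)$ is excluded by (f), and would call for another
starting value.

\section*{Appendix A. Proofs of Theorems}

\subsection*{A.1 Proof of Theorem \ref{counter}}

Write $\pi_k=\pi_{k,\gamma_0}$, so that $\pi_1(0)=1/2$ and $\pi_1(1)=3/4$. The
time $T^0$ is standard exponential and independent of $(X,S,R)$. On $\{T<\tau\}$
the probability in (e) is $\pi_k(X)/2\ge1/8$, and the other conditions are
immediate.

Fix an NPMLE, drop the index $n$, and put $\pi_k^*=\pi_{k,\gamma^*}$ and
$v=e^{\beta^*}\in[e^{-2},e^2]$. Here $O(\tau)$ denotes a term which, almost
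surely for large $n$, is bounded by an absolute constant times $\tau$,
uniformly over subjects, times and maximizers. Since $\tau$ is fixed, this
absorbs the errors in the strong law. For instance, $\Pn\Delta=O(\tau)$.

\medskip\noindent\textit{(i) The first-order conditions.} With $0^0=1$, and
$x_{ik}=0$ where no jump is allowed, let
\[
b_{ik}=a_{ik}\pi_k^*(X_i)\exp\{-v^{X_i}\Lambda_k^*(T_i)\},\qquad
Q_{ik}=\frac{b_{ik}x_{ik}^{\Delta_i}}{\sum_lb_{il}x_{il}^{\Delta_i}},
\]
\[
B_k(t)=\Pn[Q_kv^XY(t)],\qquad B_k^1(t)=\Pn[Q_kXv^XY(t)].
\]
The complete cases surviving to $\tau$ keep $B_k$ above a positive absolute
constant for large $n$. If $\Delta_ia_{ik}=1$, then
\[
\frac{\partial\log L_n}{\partial x_{ik}}
=\frac{b_{ik}}{\sum_lb_{il}x_{il}}-nB_k(T_i).
\]
At a maximum this is nonpositive, and it is zero when $x_{ik}>0$. Hence, for
every failure $i$,
\begin{equation}\label{kkt}
x_{ik}=\frac{Q_{ik}}{nB_k(T_i)},\qquad\mbox{and}\qquad
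Q_{ik}>0\ \mbox{ only if $k$ maximizes }\ \frac{b_{ik}}{B_k(T_i)} .
\end{equation}

\noindent\textit{(ii) The risk sets.} By (\ref{kkt}),
$\Lambda_k^*(\tau)=O(\tau)$. So $b_{ik}=\pi^*_k(X_i)+O(\tau)$ when $R_i=0$, and
$Q_{ik}=\pi_k^*(X_i)+O(\tau)$ when also $\Delta_i=0$. Subjects with $\Delta_i=0$
are at risk throughout, and the others form a fraction $O(\tau)$ of the sample.
Therefore
\begin{equation}\label{risk}
\Pn[Q_k1\{X=x\}Y(t)]=\tfrac14\{\pi_k(x)+\pi_k^*(x)\}+O(\tau),\qquad x=0,1 .
\end{equation}
Taking $t=0$ gives
\[
n^{-1}\partial_\gamma\log L_n=\Pn[X\{Q_1-\pi_1^*(1)\}]
=\tfrac14\{\pi_1(1)-\pi_1^*(1)\}+O(\tau).
\]
Moving $\gamma^*$ towards $\gamma_0$ cannot increase $L_n$, so the product of
this derivative with $\pi_1^*(1)-\pi_1(1)$ is nonnegative. Thus
$\pi_1^*(1)=3/4+O(\tau)$, while $\pi_1^*(0)=1/2$. By (\ref{risk}), up to
$O(\tau)$,
\[
B_1=\frac{2+3v}8,\qquad B_2=\frac{2+v}8,\qquad B_1^1=\frac{3v}8,\qquad
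B_2^1=\frac v8 .
\]

\noindent\textit{(iii) The allocation of failures.} For a failure with $R_i=0$,
\[
\frac{b_{i1}/B_1(T_i)}{b_{i2}/B_2(T_i)}=3^{X_i}\,\frac{2+v}{2+3v}+O(\tau).
\]
The leading term is below $1$ if $X_i=0$ and above $1$ if $X_i=1$, uniformly in
$v\in[e^{-2},e^2]$. For small $\tau$, (\ref{kkt}) therefore forces
$Q_{i1}=X_i$. So the average of $Q_{i1}$ over the failures in $[0,t]$ converges
almost surely to
\[
\Prob(R=1,S=1)+\Prob(R=0,X=1)=\tfrac5{16}+\tfrac4{16}=\tfrac9{16},
\]
whereas the true share of stratum 1 is $10/16$. The average of $X_i$ over the
failures converges to $1/2$.

\medskip\noindent\textit{(iv) The bias.} Substituting the jumps (\ref{kkt}) and
exchanging sums,
\[
n^{-1}\partial_\beta\log L_n
=\Pn\Big[\Delta X-\sum_kQ_kXv^X\Lambda_k^*(T)\Big]
=\Pn\Big[\Delta\Big\{X-\sum_kQ_k\frac{B_k^1(T)}{B_k(T)}\Big\}\Big].
\]
By (ii) and (iii), this equals $\{\chi(\beta^*)+O(\tau)\}\,\Pn\Delta$, where
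\[
\chi(\beta)=\frac12-\frac9{16}\,\frac{3e^\beta}{2+3e^\beta}
-\frac7{16}\,\frac{e^\beta}{2+e^\beta}.
\]
We have $\chi(0)=1/60$ and $-1/4\le d\chi/d\beta<0$, so $\chi\ge1/240$ on
$[-2,1/20]$. If $\tau$ is small and $\beta^*\le1/20$, increasing $\beta^*$ would
increase $L_n$. Hence $\beta^*>1/20$. Finally, since $v>1$, (\ref{kkt}) gives
\[
\frac{\Lambda_1^*(t)}{\Lambda_2^*(t)}=\frac97\cdot\frac{2+v}{2+3v}+O(\tau)
\le\frac{27}{35}+O(\tau),
\]
which is below $4/5$ for small $\tau$.\eop

\subsection*{A.2 Proof of Lemma \ref{adm}}

For every $k$ and every Borel set $B\subset[0,\tau)$, conditions (a), (c) and
(e) give
\[
\int_Bd\Lambda_{k,0}\lesssim\Prob(T\in B)
\lesssim\Prob(T\in B,\Delta=1,S=k)\lesssim\int_Bd\Lambda_{k,0}.
\]
By the lower bound, the $T_i$ are almost surely dense in $[0,\tau]$, so the mesh
tends to $0$. By the upper bound, $\Lambda_{k,0}(T)$ has a bounded subdensity on
$\{T<\tau\}$. The probability that two distinct grid points have
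$\Lambda_{k,0}$-values within $\nu^{-4}$ is thus $O(\nu^{-2})$. The
Borel--Cantelli lemma, applied over $\nu$, gives $\kappa_n\le\nu^4$
eventually.\eop

Given the first $\nu$ subjects, this grid is fixed and the others are still
independent and identically distributed. Convergence in probability for all
deterministic admissible grids therefore carries over to it, by conditioning and
dominated convergence. Omitting $\nu$ subjects affects neither the strong laws
below nor $\sqrt n\,\Pn\varphi_t$, up to $o_p(1)$. We may thus take the grids to
be deterministic.

\subsection*{A.3 Proof of Theorem \ref{cons}}

By the safeguard, it is enough to treat $\widetilde\theta_n$, for which the
argument is classical (see Tsiatis, 1981; Andersen and Gill, 1982). The function
$\Gamma_{k,n}(\beta,t)=\Pn[R1\{S=k\}Y(t)e^{\beta'X}]$ is monotone in $t$ and
locally Lipschitz in $\beta$. It therefore converges almost surely to its mean
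$\Gamma_k(\beta,t)\ge\Gamma_k(\beta,\tau)>0$, uniformly in $t$ and locally
uniformly in $\beta$. The estimator $\widetilde\beta_n$ maximizes the concave
function $\Pn[R\Delta\{\beta'X-\log\Gamma_{S,n}(\beta,T)\}]$, which converges
almost surely to
\[
\sum_k\int\{\beta'\partial_\beta\Gamma_k(\beta_0,t)
-\Gamma_k(\beta_0,t)\log\Gamma_k(\beta,t)\}\,d\Lambda_{k,0}(t).
\]
This limit has zero gradient at $\beta_0$, and is strictly concave by (c) and
(\ref{pos}). Hence $\widetilde\beta_n\to\beta_0$ almost surely. The same
reasoning applies to the concave function $\Pn[R\log\pi_{S,\gamma}(W)]$ and
gives $\widetilde\gamma_n\to\gamma_0$. Finally,
\[
\widetilde\Lambda_{k,n}(t)
=\Pn\big[R1\{S=k\}N(t)/\Gamma_{k,n}(\widetilde\beta_n,T)\big]\to\Lambda_{k,0}(t)
\]
almost surely for each $t$. The convergence is uniform because the functions are
monotone and the limit is continuous.\eop

\subsection*{A.4 Proof of Theorem \ref{main}}

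We quote two standard results.

The first concerns the stratified Cox model with known strata. Suppose that the
sample is i.i.d., censoring is independent, the covariates are bounded, each
stratum has positive probability of being at risk at $\tau$, and the partial
likelihood information is nonsingular. Then the errors of the partial likelihood
and Breslow estimators, multiplied by $\sqrt n$, converge weakly on $[0,\tau]$
to a Gaussian limit with continuous paths (Andersen et al., 1993, Theorems
VII.2.2 and VII.2.3). By (a), (c), (f) and (\ref{pos}), this applies to the
complete cases. Also, $\widetilde\gamma_n$ is a regular parametric maximum
likelihood estimator. So $D=\widetilde\theta_n-\theta_0$ satisfies
\begin{equation}\label{pilot}
\sup_t|D(t)|=O_p(n^{-1/2}),\qquad
\sup_{|t-s|\le\epsilon_n}|D(t)-D(s)|=o_p(n^{-1/2})\ \mbox{ if }\epsilon_n\to0 .
\end{equation}
The second is that an estimator which is asymptotically linear in the efficient
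influence function is regular and efficient (van der Vaart, 1998, Lemma 25.23).

We need three lemmas. Note first that $\partial F/\partial y_k=a_ke^{z_k}$,
where
\[
z_k(V,y)=\beta'X+\log\pi_{k,\gamma}(W)-e^{\beta'X}y_k+F(V,y).
\]
On bounded sets of $y$, the functions $F$ and $z_k$ and each of their
derivatives are bounded uniformly in $V$. Note also that
$-f_g(0)=[g]'U(\gamma_0)$, which depends on $g$ only through $g_\gamma$. Write
$E[f_g(0)f_\eta(0)]=g_\gamma'J\eta_\gamma$. By (\ref{mart}),
\begin{equation}\label{I}
I(g,\eta)=g_\gamma'J\eta_\gamma+E\int Yh_gh_\eta\,dF_0 .
\end{equation}

\begin{alemma}\label{info}
For $g\in H$, the density $h_g$ exists, $\int h_g^2\,dF_0\lesssim\|g\|^2$, and
$\|g\|^2\lesssim I(g,g)\lesssim\|g\|^2$.
\end{alemma}

\pf Evaluate $z_k$ and $\nabla z_k$ along $\theta_0(t)$. By the chain rule,
\begin{equation}\label{chain}
dF_0=\sum_ka_ke^{z_k}\,d\Lambda_{k,0},\qquad
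df_g=\sum_k(\dot g_k+g'\nabla z_k)\,a_ke^{z_k}\,d\Lambda_{k,0}.
\end{equation}
So $h_g$ is the average of the $\dot g_k+g'\nabla z_k$ with weights
$w_k=a_ke^{z_k}\,d\Lambda_{k,0}/dF_0$. Jensen's inequality and (\ref{holder})
give both upper bounds.

If $R=1$ and $S=k$, then $z_k=\beta'X$ and $h_g=\dot g_k+X'g_\beta$. In the last
term of (\ref{I}), keep only the complete cases with $T=\tau$. By (\ref{pos}),
\begin{equation}\label{lower}
I(g,g)\gtrsim g_\gamma'Jg_\gamma
+\sum_k\int E\{\dot g_k(t)+X'g_\beta\}^2\,d\Lambda_{k,0}(t).
\end{equation}
By (c), $E(x+X'g_\beta)^2\gtrsim x^2+|g_\beta|^2$ for real $x$. Next,
$-f_g(0)=R\{W'g_{\gamma_S}-\sum_k\pi_{k,\gamma_0}(W)W'g_{\gamma_k}\}$, with
$g_{\gamma_K}=0$. If this vanishes almost surely, then by (\ref{pos}) all the
$W'g_{\gamma_k}$ are almost surely equal, hence zero, and $g_\gamma=0$ by (c).
So $J$ is positive definite, and the lower bound follows.\eop

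Let $I_n=E\,\Omega(\theta_0)$. Let $H_n$ consist of the $g\in H$ whose
$\dot g_k$ are constant on each cell, so that $g\mapsto[g]$ is a bijection from
$H_n$ onto $\R^d$. For $g\in H$, define $\bar Y$ and $\bar h_g$ on cell $j$ by
\[
\bar Y=Y_j,\qquad \bar h_g=[g]'G_j(\theta_0)=\delta_jf_g/\delta_jF_0 .
\]
Thus $\bar h_g$ is the cell average of $h_g$ with respect to $dF_0$, and for
$g,\eta\in H$,
\begin{equation}\label{In}
[g]'\Psi(\theta_0)=-f_g(0)+\int\bar h_g\,dM,\qquad
[g]'I_n[\eta]=g_\gamma'J\eta_\gamma+E\int\bar Y\bar h_gh_\eta\,dF_0 .
\end{equation}

\begin{alemma}\label{grid}
The smallest eigenvalue of $I_n$ is $\gtrsim1/d$. Fix $u$ and $t$, let
$g=g^{u,t}$, and define $g^n\in H_n$ by $[g^n]=I_n^{-1}\Pi_t'u$. Then
\[
\|g^n-g\|\to0\qquad\mbox{and}\qquad E\{[g^n]'\Psi(\theta_0)-\ell_g\}^2\to0 .
\]
\end{alemma}

\pf Let $\eta\in H_n$. For a complete case, $h_\eta$ is constant on cells, so
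$\bar h_\eta=h_\eta$. Since $\Omega(\theta_0)$ is a sum of nonnegative definite
terms, the argument for (\ref{lower}) gives
$[\eta]'I_n[\eta]\gtrsim\|\eta\|^2$. By (\ref{holder}),
$|[\eta]|^2\lesssim d\|\eta\|^2$, which proves the first claim.

Averaging over cells is a contraction in $L^2$. As the mesh tends to $0$, it
converges to the identity on continuous functions, and hence on all of $L^2$.
Apply this first to the $\dot g_k$: the element $\bar g\in H_n$ with
$[\bar g]=[g]$ tends to $g$. Apply it next to $h_g$, for each $V$, and write
$\|h\|_*^2=E\int h^2\,dF_0$. Since $\bar Y\to Y$ pointwise, Lemma \ref{info} and
dominated convergence give
\[
\|\bar h_g-h_g\|_*\to0,\qquad \|\bar Y\bar h_g-Yh_g\|_*\to0 .
\]
Now take $\eta=g^n-\bar g$. By (\ref{riesz}), (\ref{I}) and (\ref{In}),
\begin{align*}
\|\eta\|^2\lesssim[\eta]'I_n[\eta]&=u'\eta(\underline t)-[g]'I_n[\eta]\\
&=u'\{\eta(\underline t)-\eta(t)\}+E\int(Yh_g-\bar Y\bar h_g)h_\eta\,dF_0
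=o(1)\|\eta\|,
\end{align*}
where the last step uses (\ref{holder}) and $\|h_\eta\|_*\lesssim\|\eta\|$. So
$g^n\to g$. It follows that
$\|\bar h_{g^n}-h_g\|_*\lesssim\|g^n-g\|+\|\bar h_g-h_g\|_*\to0$, and
(\ref{In}) and (\ref{mart}) give the last claim.\eop

Since $d\lesssim\kappa_n$ and $\kappa_n$ grows more slowly than every power of
$n$, we need not keep track of powers of $\kappa_n$. Say that a random scalar,
$d$-vector or $d\times d$ matrix is $O^*(x_n)$ if its largest entry in absolute
value is $O_p(\kappa_n^cx_n)$ for some constant $c$. These bounds multiply, and
$O^*(n^{-1})=o_p(n^{-1/2})$. If $\xi$ is such an array, is a fixed function of
one observation for each $n$, and is bounded by a power of $\kappa_n$, then
summing the variances of the entries gives
\begin{equation}\label{cheb}
\Pn\xi-E\xi=O^*(n^{-1/2}).
\end{equation}
Put $\phi=F_{\widetilde\theta_n}-F_0$. By (\ref{pilot}), uniformly in $V$ and
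$t$,
\begin{equation}\label{phi}
\phi(t)=\nabla F(V,\theta_0(t))'D(t)+O_p(n^{-1})=O_p(n^{-1/2}).
\end{equation}

\begin{alemma}\label{taylor}
We have $\widehat I_n^{-1}=I_n^{-1}+O^*(n^{-1/2})$ and
\[
\Pn\Psi(\widetilde\theta_n)=\Pn\Psi(\theta_0)-I_n[D]+\rho+O^*(n^{-1}),
\]
where
$\rho=\Pn\sum_jG_j(\theta_0)1\{t_{j-1}<T<t_j\}\{\phi(t_j)-\phi(T)\}$.
\end{alemma}

\pf By (\ref{chain}), $A_j(\theta_0)\gtrsim1/\kappa_n$. This bound persists on a
cube of side $c/\kappa_n$ centred at $[\theta_0]$, for a small constant $c$. On
that cube, $G_j$, $\Omega$ and their first two derivatives are bounded by a
power of $\kappa_n$. The cube contains $[\widetilde\theta_n]$ with probability
tending to one. The mean value theorem and (\ref{cheb}) now give
$\widehat I_n=I_n+O^*(n^{-1/2})$. Since $I_n^{-1}=O^*(1)$ by Lemma \ref{grid},
the first claim follows.

From here on, $A_j$ and $G_j$ without argument are evaluated at $\theta_0$, and
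$\partial G_j$ is the Jacobian there. By the definition of $M_\theta$,
\begin{equation}\label{resid}
\delta_jM_{\widetilde\theta_n}=\delta_jM-Y_j\,\delta_j\phi
+1\{t_{j-1}<T<t_j\}\{\phi(t_j)-\phi(T)\}.
\end{equation}
Taylor's formula and (\ref{phi}) show that the weights can be frozen at
$\theta_0$:
\[
\Pn\sum_j\{G_j(\widetilde\theta_n)-G_j\}\,\delta_jM_{\widetilde\theta_n}
=\Big(\Pn\sum_j\partial G_j\,\delta_jM\Big)[D]+O^*(n^{-1})=O^*(n^{-1}).
\]
The last step uses (\ref{cheb}), as $\partial G_j\,\delta_jM$ has mean zero by
(\ref{mart}). Next,
$\delta_j\phi=A_j(\widetilde\theta_n)-A_j=A_jG_j'[D]+O_p(n^{-1})$, uniformly in
$V$ and $j$. So (\ref{resid}) and (\ref{cheb}) give
\[
\Pn\sum_jG_j\,\delta_jM_{\widetilde\theta_n}
=\Pn\sum_jG_j\,\delta_jM-E\Big[\sum_jY_jA_jG_jG_j'\Big][D]+\rho+O^*(n^{-1}).
\]
Finally, Taylor's formula and the information identity for the logistic model
give
\[
\Pn U(\widetilde\gamma_n)=\Pn U(\gamma_0)-E[U(\gamma_0)U(\gamma_0)'][D]
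+O_p(n^{-1}).
\]
Adding the last three displays proves the lemma.\eop

We can now prove the theorem.

\medskip\noindent\textit{Expansion.} Since $E\Psi(\theta_0)=0$, every term in
the expansion of Lemma \ref{taylor} is $O^*(n^{-1/2})$. So the safeguard is
inactive with probability tending to one, and
\[
[D]+\widehat I_n^{-1}\Pn\Psi(\widetilde\theta_n)
=I_n^{-1}\{\Pn\Psi(\theta_0)+\rho\}+O^*(n^{-1}).
\]
Multiply by $u'\Pi_t$. By (\ref{pilot}), $D(t)=\Pi_t[D]+o_p(n^{-1/2})$, so
\[
u'\{\widehat\theta_n(t)-\theta_0(t)\}
=\Pn\{[g^n]'\Psi(\theta_0)\}+[g^n]'\rho+o_p(n^{-1/2}).
\]
The first term on the right is $\Pn u'\varphi_t+o_p(n^{-1/2})$, by Lemma
\ref{grid} and Chebyshev's inequality. For the second, (\ref{phi}),
(\ref{pilot}) and the continuity of $\theta_0$ show that the oscillation of
$\phi$ on a cell is $o_p(n^{-1/2})$, uniformly in $V$ and in the cell. Hence
\[
|[g^n]'\rho|\le o_p(n^{-1/2})\,\Pn\big[1\{T<\tau\}\,|\bar h_{g^n}(T)|\big].
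\]
The sample mean is $O_p(1)$, because (\ref{pos}) and (\ref{mart}) give
\[
E[1\{T<\tau\}\bar h_{g^n}(T)^2]\lesssim E[\Delta\bar h_{g^n}(T)^2]
=E\int Y\bar h_{g^n}^2\,dF_0\lesssim\|g^n\|^2=O(1).
\]
This proves the expansion, and the central limit theorem gives the normal
limits.

\medskip\noindent\textit{Efficiency.} Let $\eta\in H$ have continuous
$\dot\eta_k$. Such elements are dense in $H$, and
$\theta_\epsilon=\theta_0+\epsilon\eta$ satisfies (b) for small $\epsilon$. One
factor of (\ref{lik}) is $e^{-F_\theta(T)}(dF_\theta/dt)(T)$. The log-likelihood
ratio of one observation is therefore
\[
\Delta\log\frac{dF_{\theta_\epsilon}}{dF_0}(T)-F_{\theta_\epsilon}(T)+F_0(T),
\qquad
\frac{dF_{\theta_\epsilon}}{dF_0}
=\sum_kw_k(1+\epsilon\dot\eta_k)\,e^{z_k(V,\theta_\epsilon)-z_k(V,\theta_0)}.
\]
Its first two derivatives in $\epsilon$ are uniformly bounded near $0$. So the
submodel is differentiable in quadratic mean, with score
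$\Delta h_\eta(T)-f_\eta(T)=\ell_\eta$. By Lemma \ref{info} and density, every
$\ell_g$ with $g\in H$ lies in the closed tangent space. In particular,
$u'\varphi_t$ does.

Let $\zeta$ be a score for the three laws mentioned in (f). The bounded function
$\ell_\eta$ has mean zero under $\theta_0$ whatever these laws are, so
$E[\ell_\eta\zeta]=0$. By density, $E[u'\varphi_t\,\zeta]=0$. Then (\ref{riesz})
gives
\[
E[u'\varphi_t\,(\ell_\eta+\zeta)]=u'\eta(t)
=\frac d{d\epsilon}\,u'\theta_\epsilon(t).
\]
Thus $u'\varphi_t$ is a gradient of $u'\theta(t)$ that belongs to the closed
tangent space, which is the definition of the efficient influence function. The
second quoted result completes the proof.\eop

\subsection*{A.5 Proof of Theorem \ref{var}}

With the notation of Lemma \ref{grid}, Lemma \ref{taylor} gives
\[
u'\Pi_t\widehat I_n^{-1}\Pi_t'u=u'g^n(\underline t)+o_p(1).
\]
By Lemma \ref{grid}, (\ref{holder}) and (\ref{riesz}),
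$u'g^n(\underline t)\to u'g(t)=I(g,g)=u'\Sigma(t)u$. This holds for every $u$,
and both matrices are symmetric.\eop

\section*{References}
\begingroup\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Andersen, P. K., Borgan, \O., Gill, R. D. and Keiding, N. (1993).
\emph{Statistical Models Based on Counting Processes}. Springer.
\item Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for
counting processes: a large sample study. \emph{Ann. Statist.} 10, 1100--1120.
\item Ciarlet, P. G. (1978). \emph{The Finite Element Method for Elliptic
Problems}. North-Holland.
\item Cox, D. R. (1972). Regression models and life-tables. \emph{J. R. Statist.
Soc.} B 34, 187--220.
\item Dabrowska, D. M. (2006). Information bounds and efficient estimation in a
class of censored transformation models. arXiv:math/0608088.
\item Detais, A. and Dupuy, J.-F. (2008). Maximum likelihood estimation in a
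partially observed stratified regression model with censored data.
arXiv:0805.0745.
\item Dupuy, J.-F. and Leconte, E. (2009). A study of regression calibration in
a partially observed stratified Cox model. \emph{J. Statist. Plann. Inference}
139, 317--328.
\item Huffer, F. W. and McKeague, I. W. (1991). Weighted least squares
estimation for Aalen's additive risk model. \emph{J. Amer. Statist. Assoc.} 86,
114--129.
\item Lee, A., Stoltenberg, E. A. and Mykland, P. A. (2025). Semiparametrics via
parametrics and contiguity. arXiv:2501.09483.
\item Lo, S.-H. (1991). Estimating a survival function with incomplete
cause-of-death data. \emph{J. Multivariate Anal.} 39, 217--235.
\item Ma, Y. and Wang, Y. (2012). Efficient distribution estimation for data
with unobserved sub-population identifiers. \emph{Electron. J. Statist.} 6,
710--737.
\item McKeague, I. W. and Sasieni, P. D. (1994). A partly parametric additive
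risk model. \emph{Biometrika} 81, 501--514.
\item Murphy, S. A. (1994). Consistency in a proportional hazards model
incorporating a random effect. \emph{Ann. Statist.} 22, 712--731.
\item Murphy, S. A. (1995). Asymptotic theory for the frailty model.
\emph{Ann. Statist.} 23, 182--198.
\item Nan, B., Emond, M. J. and Wellner, J. A. (2004). Information bounds for
Cox regression models with missing data. \emph{Ann. Statist.} 32, 723--753.
\item Parner, E. (1998). Asymptotic theory for the correlated gamma-frailty
model. \emph{Ann. Statist.} 26, 183--214.
\item Tsiatis, A. A. (1981). A large sample study of Cox's regression model.
\emph{Ann. Statist.} 9, 93--108.
\item van der Laan, M. J. (1996). Efficient estimation in the bivariate
censoring model and repairing NPMLE. \emph{Ann. Statist.} 24, 596--627.
\item van der Laan, M. J. and McKeague, I. W. (1998). Efficient estimation from
right-censored data when failure indicators are missing at random.
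\emph{Ann. Statist.} 26, 164--182.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge
University Press.
\item Wang, Y., Garcia, T. P. and Ma, Y. (2012). Nonparametric estimation for
censored mixture data with application to the Cooperative Huntington's
Observational Research Trial. \emph{J. Amer. Statist. Assoc.} 107, 1324--1338.
\item Zeng, D. and Lin, D. Y. (2010). A general asymptotic theory for maximum
likelihood estimation in semiparametric regression models with censored data.
\emph{Statist. Sinica} 20, 871--910.
\end{list}
\endgroup

\end{document}
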